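# Stochastically Monotone Learning Through Coin-Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a learner can be guaranteed never to get worse with more data, and what this guarantee costs. For general bounded losses, learners with PAC-Bayes rates were known to be monotone only with high probability, or up to an additive error. We show that for every bounded loss and every prior there is an *exactly* monotone learner with excess risk $O(\sqrt{(\mathsf{KL}+1)/n})$ against all comparators, which is the optimal order. Moreover, the whole distribution of its risk is monotone: no quantile ever increases. The construction starts from the coin-betting approach to PAC-Bayes bounds, which assigns one bettor to each parameter. We let the bettors trade with each other and output the distribution of their wealth. A bagging step then removes the logarithmic cost of betting. Finally, we show that a binary class can be learned with a monotone risk distribution if and only if its representation dimension is finite. This is the condition that characterizes learning with pure differential privacy.

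## 1 Introduction

Let $X_1,X_2,\dots$ be independent examples from an unknown distribution, let $f(\theta,x)\in[0,1]$ be a loss, and let $\mu_\theta=\mathbb E f(\theta,X_1)$ be the risk of the parameter $\theta$. After $n$ examples a learner outputs $\theta_n$. One would like $\mathbb E\mu_{\theta_n}$ to be non-increasing in $n$. This fails even for empirical risk minimization in one-dimensional regression (Loog et al., 2019). In a COLT open problem, Viering et al. (2019) asked how such behavior can provably be avoided.

Mhammedi (2021) took up this question for arbitrary bounded losses in the PAC-Bayes model, and asked what monotonicity costs in excess risk. His learners pay a complexity term $\mathsf{KL}+\ln\ln n$, but they are monotone only with high probability, or in expectation up to an additive error. Bousquet et al. (2022) obtained exact monotonicity for the zero-one loss, at an additive cost of order $\sqrt{\ln n/n}$. This leaves open whether exact monotonicity is compatible with PAC-Bayes rates.

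**Our contributions: wealth as a posterior.** We show that it is, for a stronger notion of monotonicity than the one asked for. Given any prior $P_0$, we construct a learner such that, for every data distribution,

$$
\mathbb P\{\mu_{\theta_{n+1}}\le r\}\ \ge\ \mathbb P\{\mu_{\theta_n}\le r\}\qquad\text{for all } n\ge0,\ r\in\mathbb R, \tag{1}
$$

and, for all $n\ge1$ and all distributions $Q$ over parameters,

$$
\mathbb E\mu_{\theta_n}\ \le\ \int\mu_\theta\,dQ(\theta)+C\sqrt{\frac{\mathsf{KL}(Q\|P_0)+1}{n}}. \tag{2}
$$

Property (1) says that the actual failure probability is non-increasing at every accuracy level. It implies that the expected risk is non-increasing. The bound (2) has no $\ln n$ or $\ln\ln n$ term, so monotonicity costs only a constant factor in this model.

We also give an online version that allows dependent data and attains fast rates. We then show that a prior is unavoidable. In binary classification, the best rate under (1) is governed by the representation dimension, which can be infinite for classes of VC dimension one.

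**Organization of the paper.** Sections 2 and 3 cover earlier work and notation. Section 4 introduces the betting market. Section 5 states the results and proves the main theorem. The other proofs are in Appendix A.

## 2 Related Work

**Monotone learning.** Devroye et al. (1996) asked whether a universally consistent classifier can have monotone expected error, and Pestov (2022) constructed one. Viering et al. (2020) gave wrappers that are monotone with high probability. Bousquet et al. (2022) showed that any multiclass learner can be made monotone in expectation. Mhammedi (2021) is closest to our setting. His high-probability guarantee concerns whole trajectories, and it neither implies nor follows from (1). None of these works establishes (1). Theorem 2 shows that no wrapper for arbitrary learners can achieve (1) with a uniformly vanishing overhead.

**Betting and PAC-Bayes.** Jang, Jun, Kuzborskij and Orabona (2023) derive PAC-Bayes bounds by running a separate bettor for every parameter, averaging the wealths under the prior, and changing measure. Each parameter can then use its own best bet size in hindsight. This idea is our starting point, and Lemma 2 is the counterpart of their main inequality.

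The weights in our market are those of iProd (Koolen and van Erven, 2015), which extends Prod (Cesa-Bianchi et al., 2007); see also Orabona and Pál (2016). The proof of Lemma 2 is the regret argument of iProd. That algorithm predicts with the distribution of *stakes*, whereas we output the distribution of *wealth*.

With a single bet size the update is that of Freeman et al. (2020). The fact that such linear updates improve the expected payoff is classical (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). We derive fast rates as in Koolen et al. (2016). Our resampling step is a form of bagging (Breiman, 1996), and its analysis is modeled on reverse hypercontractivity (Borell, 1982; Mossel et al., 2013).

## 3 Definitions

Let $\Theta$ and $\mathcal X$ be measurable spaces, and let $f:\Theta\times\mathcal X\to[0,1]$ be jointly measurable. Unless stated otherwise, the examples are i.i.d. from a distribution $D$. We write $\mathbb E_{t-1}$ for expectation given the examples seen before round $t$, and

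$$
\mu(Q)=\int\mu_\theta\,dQ(\theta),\qquad G_r=\{\theta:\mu_\theta\le r\}.
$$

The letter $C$ denotes universal constants.

A *learner* is a sequence of probability kernels $P_n$ from $\mathcal X^n$ to $\Theta$, for $n\ge0$. Its output $\theta_n$ is drawn from $P_n=P_n(X_1,\dots,X_n)$, and probabilities refer to both the sample and this draw. The learner is *stochastically monotone from $k$ on* if the inequality in (1) holds for all $D$, all $r$ and all $n\ge k$. When $k=0$ we call it *stochastically monotone*.

We use two standard facts. The Donsker–Varadhan inequality says that $\int g\,dQ\le\mathsf{KL}(Q\|P)+\ln\int e^g\,dP$ for bounded measurable $g$. The data-processing inequality gives, for every event $E$,

$$
Q(E)\ln\frac1{P(E)}\le\mathsf{KL}(Q\|P)+\ln2. \tag{3}
$$

## 4 Warm-up: From Betting to Monotonicity

In the argument of Jang et al. (2023), the bettor attached to $\theta$ wagers on the difference between $f(\theta,X_t)$ and $\mu_\theta$. The prior average of all wealths is then a martingale. These wealths cannot be computed, because $\mu_\theta$ is unknown.

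We replace $\mu_\theta$ by an observable *price*, chosen so that gains and losses cancel in each round. The total wealth then always equals one, so it can serve as a posterior.

> **Algorithm 1 (Market).** The inputs are a distribution $P$ on $\Theta$ and a countably supported distribution $\gamma$ of bet sizes $\lambda\in(0,1/16]$. Set $W_0=P\otimes\gamma$. For $t=1,\dots,T$, observe $X_t$ and set
> $$
> m_t=\frac{\int\lambda f(\theta,X_t)\,dW_{t-1}}{\int\lambda\,dW_{t-1}},\qquad c_t(\theta)=m_t-f(\theta,X_t),\qquad dW_t=\big(1+\lambda c_t(\theta)\big)\,dW_{t-1}.
> $$
> Return the $\theta$-marginal of $W_T$.

Since $|c_t|\le1$ and $\int\lambda c_t\,dW_{t-1}=0$, every $W_t$ is a probability measure. For $G\subseteq\Theta$ we write $W_t(G)$ for its marginal mass. The expected price and its average are

$$
\bar m_t=\mathbb E_{t-1}m_t=\frac{\int\lambda\mu_\theta\,dW_{t-1}}{\int\lambda\,dW_{t-1}},\qquad A=\frac1T\sum_{t=1}^T\bar m_t .
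$$

**Lemma 1.** *For all $r$ and $t$,*

$$
\mathbb E_{t-1}W_t(G_r)\ge W_{t-1}(G_r)\qquad\text{and}\qquad|W_t(G_r)-W_{t-1}(G_r)|\le\tfrac1{16}W_{t-1}(G_r).
$$

*Proof.* The expected increment is $\int_{G_r}\lambda(\bar m_t-\mu_\theta)\,dW_{t-1}$. If $r\le\bar m_t$, the integrand is non-negative on $G_r$. If $r>\bar m_t$, the integrand is negative outside $G_r$, and its integral over the whole space is zero. In both cases the expected increment is non-negative. The second claim follows from $|\lambda c_t|\le1/16$. ∎

So the market is stochastically monotone for every $\gamma$. Two obstacles remain before we reach (2). First, regret bounds control the price, which need not equal the risk of the wealth distribution. Second, a good parameter can lose most of its wealth by chance while the sample is too small to reveal its advantage. Lemma 3 removes the first obstacle, and bagging removes the second.

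## 5 Main Results

For a function or kernel $F$ of $N$ examples, define one of $2N$ examples by picking one example from each of $N$ consecutive pairs and averaging over all choices:

$$
(\operatorname{Bag}F)(x_{1,0},x_{1,1},\dots,x_{N,0},x_{N,1})=2^{-N}\sum_{\sigma\in\{0,1\}^N}F(x_{1,\sigma_1},\dots,x_{N,\sigma_N}).
$$

On i.i.d. data, $\operatorname{Bag}F$ and $F$ have the same expectation. Our learner alternates bagging and betting.

> **Algorithm 2.** The inputs are a prior $P_0$ and a number $\kappa\ge1$. Set $N_0=0$ and $L_0=P_0$. For $j\ge1$, set $T_j=N_{j-1}+1$ and $N_j=2N_{j-1}+T_j$, and define a kernel $L_j$ of $N_j$ examples as follows.
>
> 1. Compute $\bar P=\operatorname{Bag}L_{j-1}$ on the first $2N_{j-1}$ examples.
> 2. Run Algorithm 1 from $\bar P$ on the last $T_j$ examples. Take $\gamma$ to be the law of $\frac1{16}\min\{1,\sqrt{I\kappa/T_j}\}$, where $\mathbb P\{I=i\}=2^{-i}$ for $i\ge1$.
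>
> Given $n$ examples, take the largest $j$ with $N_j\le n$, and let $P_n$ be $L_j$ applied to the first $N_j$ of them.

**Theorem 1.** *Let $P_0$ be any prior, let $\delta\in(0,1/e]$, and set $\kappa=\ln(1/\delta)$. Algorithm 2 is stochastically monotone. For every $D$, every $n\ge1$ and every $Q$,*

$$
\mathbb E\mu_{\theta_n}\le\mu(Q)+C\sqrt{\frac{\mathsf{KL}(Q\|P_0)+\ln(1/\delta)}{n}}. \tag{4}
$$

*Moreover, for each $n\ge1$ and each $r$, with probability at least $1-\delta$,*

$$
\mu_{\theta_n}\le r+C\sqrt{\frac{\ln(1/P_0(G_r))+\ln(1/\delta)}{n}}. \tag{5}
$$

The proof is in Section 5.2. Taking $\delta=1/e$ gives (2). Since (4) holds for all $Q$, the learner also competes with the data-dependent posterior of any other algorithm.

For a uniform prior on a finite set, (2) gives excess risk $O(\sqrt{\ln|\Theta|/n})$. In the worst case, no learner has a better rate, monotone or not (Devroye et al., 1996, Chapter 14).

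**Dependent data and fast rates.** Without bagging we get an online algorithm. It is exactly monotone under the same assumption on the data as in Mhammedi (2021).

**Proposition 1.** *Assume only that $\mathbb E_{t-1}f(\theta,X_t)=\mu_\theta$ for all $\theta$ and $t$. Run Algorithm 1 from $P_0$ with $\gamma(2^{-i}/16)=\frac34 4^{-i}$ for $i\ge0$, and let $P_n$ be its output after $n$ rounds. Then $P_n(G_r)$ is a submartingale for every $r$, and $\mu(P_n)$ is a supermartingale.*

*Suppose also that a risk minimizer $\theta^\star$, with risk $\mu^\star$, satisfies the Bernstein condition*

$$
\mathbb E_{t-1}\big(f(\theta,X_t)-f(\theta^\star,X_t)\big)^2\le B(\mu_\theta-\mu^\star)^\beta\quad\text{for all }\theta,t,
$$

*where $B\ge1$ and $\beta\in[0,1]$ are unknown to the learner. Then, for all $n\ge1$ and all $Q$,*

$$
\mathbb E\mu(P_n)-\mu^\star\le2\big(\mu(Q)-\mu^\star\big)+C\left(\frac{B\,[\mathsf{KL}(Q\|P_0)+\ln(eB)+(1-\beta)\ln n]}{n}\right)^{\frac1{2-\beta}}.
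$$

The $\ln n$ term vanishes when $\beta=1$. However, no learner with the supermartingale property can satisfy (2).

**Proposition 2.** *Let $\Theta=\mathcal X=\{0,1\}$ and $f(\theta,x)=\mathbf 1\{\theta\ne x\}$. If $\mu(P_n)$ is a supermartingale under every $D$, then $\sqrt n\,\sup_D\big(\mathbb E\mu(P_n)-\min_\theta\mu_\theta\big)\to\infty$.*

### 5.1 Which classes can be learned monotonically?

Consider binary classification on a countable domain $\mathcal U$, with $\Theta=\{0,1\}^{\mathcal U}$ and the zero-one loss. The learner may output any classifier. For a non-empty class $\mathcal H\subseteq\Theta$, its worst-case excess risk is

$$
\mathcal E_n=\sup_D\Big(\mathbb E\mu_{\theta_n}-\inf_{h\in\mathcal H}\mu_h\Big).
$$

For a distribution $\nu$ on $\mathcal U$, let $\mathcal B(h,\nu)=\{g:\nu(g\ne h)\le1/4\}$. Define

$$
d(\mathcal H)=\inf_{P}\ \sup_{h\in\mathcal H,\ \nu}\ \ln\frac1{P(\mathcal B(h,\nu))},
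$$

where $P$ ranges over distributions on $\Theta$.

Up to an additive constant, this is the *representation dimension* of Beimel et al. (2019). That dimension is the least log-size of a random finite class that meets each $\mathcal B(h,\nu)$ with probability at least $3/4$. To pass between the two definitions, draw a uniform member of the random class, or form a class from $O(e^{d(\mathcal H)})$ independent draws from a near-optimal $P$. Beimel et al. show that it characterizes the sample complexity of PAC learning with pure differential privacy.

**Theorem 2.** *Let $d=d(\mathcal H)\in[0,\infty]$.*

*(a) If $d<\infty$, some stochastically monotone learner satisfies, for all $n\ge1$,*

$$
\mathcal E_n\le C\sqrt{\frac{d+1}{n}\,\ln\Big(e+\frac n{d+1}\Big)}.
$$

*(b) If $d\ge3$, every stochastically monotone learner has $\mathcal E_n\ge\frac1{28}\min\{1,\sqrt{d/n}\}$ for all $n\ge1$.*

*Hence a stochastically monotone learner with $\mathcal E_n\to0$ exists if and only if $d(\mathcal H)<\infty$.*

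Thresholds on $\mathbb N$ have infinite representation dimension (Feldman and Xiao, 2015). They can therefore be learned with monotone expected risk (Bousquet et al., 2022), but not under (1).

The answer changes if the first few sample sizes are exempt. A *compression scheme of size $k$* is a map $\rho$ that takes at most $k$ labeled examples and $k$ bits, and returns a classifier. Every finite sample labeled by a member of $\mathcal H$ must have a subsequence that $\rho$, given suitable bits, maps to a classifier consistent with the whole sample. Every class of VC dimension $v$ has a scheme of size $2^{O(v)}$ (Moran and Yehudayoff, 2016).

**Theorem 3.** *Let $k\ge1$.*

*(a) If $\mathcal H$ has a compression scheme of size $k$, some learner is stochastically monotone from $k$ on and has $\mathcal E_n\le C\sqrt{k\ln(en)/n}$ for all $n\ge1$.*

*(b) For some class of VC dimension at most $k+2$, every learner that is stochastically monotone from $k$ on has $\mathcal E_n\ge1/16$ for all $n\ge k$.*

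### 5.2 Proof of Theorem 1

We need three lemmas. The first compares the price with an arbitrary distribution.

**Lemma 2.** *In Algorithm 1, for every data sequence and every $Q$,*

$$
\int\sup_\lambda\Big\{\sum_{t=1}^T\ln\big(1+\lambda c_t(\theta)\big)-\ln\frac1{\gamma(\lambda)}\Big\}\,dQ(\theta)\le\mathsf{KL}(Q\|P).
$$

*In particular, for every $\lambda$ with $\gamma(\lambda)>0$,*

$$
\sum_{t=1}^T\int c_t\,dQ\le\lambda\sum_{t=1}^T\int c_t^2\,dQ+\frac{\mathsf{KL}(Q\|P)+\ln(1/\gamma(\lambda))}{\lambda}. \tag{6}
$$

*Proof.* The wealth of bettor $\theta$ is $w(\theta)=\sum_\lambda\gamma(\lambda)\prod_t(1+\lambda c_t(\theta))$. The supremum is at most $\ln w(\theta)$, and $\int w\,dP=1$. Donsker–Varadhan with $g=\ln w$ gives the first claim. For (6), use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

The second lemma shows that little wealth stays on parameters that are worse than the average price.

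**Lemma 3.** *Draw $(\hat\theta,\hat\lambda)$ from $W_T$. Then*

$$
\mathbb E\,e^{\hat\lambda T(\mu_{\hat\theta}-A)}\le1\qquad\text{and}\qquad\mathbb E[\mu_{\hat\theta}-A]\le\sum_\lambda\frac{\gamma(\lambda)}{\lambda T}.
$$

*Proof.* Fix $\theta$ and $\lambda$. We have

$$
\mathbb E_{t-1}[1+\lambda c_t(\theta)]=1+\lambda(\bar m_t-\mu_\theta)\le e^{\lambda(\bar m_t-\mu_\theta)}.
$$

So $\prod_{s\le t}(1+\lambda c_s(\theta))\,e^{\lambda(\mu_\theta-\bar m_s)}$ is a supermartingale that starts at one. Integrating its final value against $\gamma(\lambda)\,dP(\theta)$ gives

$$
\mathbb E\big[\mathbf 1\{\hat\lambda=\lambda\}\,e^{\lambda T(\mu_{\hat\theta}-A)}\big]\le\gamma(\lambda).
$$

Summing over $\lambda$ proves the first claim. For the second, apply $y\le e^{\lambda Ty}/(\lambda T)$ before summing. ∎

The third lemma shows that bagging restores wealth lost by chance. Call $M:\mathcal X^N\to[0,\infty)$ *tame with value $p$* if there are functions $M_t:\mathcal X^t\to[0,\infty)$, with $M_0=p$ and $M_N=M$, such that everywhere

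$$
\int M_t(x_1,\dots,x_{t-1},x)\,dD(x)=M_{t-1}(x_1,\dots,x_{t-1}),\qquad|M_t-M_{t-1}|\le\tfrac18M_{t-1}.
$$

A finite average of tame functions is tame, and its value is the average of their values. Inserting unused coordinates also preserves tameness. Hence, if $M$ is tame with value $p$, so is $\operatorname{Bag}M$.

**Lemma 4.** *If $M\le1$ is tame with value $p>0$, then $\mathbb E\big[(\operatorname{Bag}M)^{-1/6}\big]\le1/p$.*

The bound does not depend on the length $N$. This is why Theorem 1 has no logarithm of $n$.

*Proof.* We first show that, for $|u|,|v|\le1/8$,

$$
\Big(\frac{(1+u)^6+(1+v)^6}{2}\Big)^{-1/6}\le1-\frac{u+v}2+\frac87uv. \tag{7}
$$

Set $a=(u+v)/2$, $b=(u-v)/2$ and $y=b/(1+a)$. Since $|a|+|b|\le1/8$, we have $|y|\le1/8$. By the binomial formula, the average on the left of (7) is at least $(1+a)^6(1+15y^2)$. Also,

$$
(1+15y^2)(1-2y^2)^6\ge(1+15y^2)(1-12y^2)=1+3y^2(1-60y^2)\ge1.
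$$

The left side of (7) is therefore at most

$$
\frac{1-2y^2}{1+a}=1-a+\frac{a^2}{1+a}-\frac{2b^2}{(1+a)^3}\le1-a+\frac87(a^2-b^2).
$$

Since $a^2-b^2=uv$, this proves (7).

Now let $Y_t=\operatorname{Bag}(M_t^6)$, a function of the first $t$ pairs. Condition on the first $t-1$ pairs. For $\sigma\in\{0,1\}^{t-1}$, let $X_\sigma$ be the examples that $\sigma$ selects, and put

$$
u_\sigma(x)=\frac{M_t(X_\sigma,x)}{M_{t-1}(X_\sigma)}-1.
$$

With probability weights $w_\sigma\propto M_{t-1}(X_\sigma)^6$,

$$
\frac{Y_t}{Y_{t-1}}=\sum_\sigma w_\sigma\,\frac{(1+u_\sigma(X_{t,0}))^6+(1+u_\sigma(X_{t,1}))^6}{2}.
$$

The variables $u_\sigma(X_{t,0})$ and $u_\sigma(X_{t,1})$ are conditionally independent, centered, and bounded by $1/8$. By convexity of $z\mapsto z^{-1/6}$ and by (7), the conditional expectation of $(Y_t/Y_{t-1})^{-1/6}$ is at most one. Thus $\mathbb E Y_N^{-1/6}\le Y_0^{-1/6}=1/p$. Finally, $M\le1$ implies $\operatorname{Bag}M\ge Y_N$. ∎

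We now prove the theorem. Fix $D$ and $r$, and write $G=G_r$ and $p=P_0(G)$.

**Step 1: monotonicity.** By Lemma 1, and because bagging preserves expectations,

$$
\mathbb E L_j(G)\ge\mathbb E(\operatorname{Bag}L_{j-1})(G)=\mathbb E L_{j-1}(G).
$$

For $N_j\le n<N_{j+1}$ we have $\mathbb P\{\mu_{\theta_n}\le r\}=\mathbb E L_j(G)$, so (1) holds.

**Step 2: a tame lower bound.** We claim that $L_j(G)\ge M^{(j)}$ everywhere, for some tame $M^{(j)}$ with value $p$. For $j=0$, take $M^{(0)}=p$.

In the market of stage $j$, write $W_t(G)=(1+\xi_t)W_{t-1}(G)$, with $\xi_t=0$ if $W_{t-1}(G)=0$. Lemma 1 gives $|\xi_t|\le1/16$ and $\mathbb E_{t-1}\xi_t\ge0$. So $u_t=\xi_t-\mathbb E_{t-1}\xi_t$ is conditionally centered, $|u_t|\le1/8$, and $u_t\le\xi_t$. Then

$$
M^{(j)}=(\operatorname{Bag}M^{(j-1)})\prod_{t=1}^{T_j}(1+u_t)
$$

is tame with value $p$. By induction it is at most $\bar P(G)\prod_t(1+\xi_t)=L_j(G)$, which proves the claim. In particular, $M^{(j)}\le1$.

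**Step 3: the last market.** Let $n\ge1$ with $N_j\le n<N_{j+1}$, and set $T=T_j$. Then $n<9N_{j-1}+4\le9T$. We may assume $p>0$ and $\kappa\le T$, since otherwise (5) and (10) below are trivial.

Let $\bar P$ be the starting distribution of the market of stage $j$, and let $K=\ln(1/\bar P(G))$. Step 2 and Lemma 4 give

$$
\mathbb E e^{K/6}\le1/p,\qquad\text{and hence}\qquad\mathbb EK\le6\ln(1/p). \tag{8}
$$

The distribution $\bar Q=\bar P(\cdot\mid G)$ is fixed before this market starts. It satisfies $\mathsf{KL}(\bar Q\|\bar P)=K$ and $\mu(\bar Q)\le r$. Choose an integer $i\ge1$ with $K\le i\kappa\le K+\kappa$. If $i\kappa\le T$, apply (6) with $\lambda=\frac1{16}\sqrt{i\kappa/T}$, for which $\gamma(\lambda)\ge2^{-i}$:

$$
\sum_t\int c_t\,d\bar Q\le\lambda T+\frac{2i\kappa}{\lambda}\le33\sqrt{i\kappa T}.
$$

If $i\kappa>T$, the final bound still holds, because $c_t\le1$. Thus, on every data sequence,

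$$
\frac1T\sum_{t=1}^T\int c_t\,d\bar Q\le33\sqrt{\frac{K+\kappa}{T}}. \tag{9}
$$

The $t$-th summand has conditional mean $\bar m_t-\mu(\bar Q)\ge\bar m_t-r$. Taking expectations and using (8),

$$
\mathbb EA\le r+33\sqrt{\frac{6\ln(1/p)+\kappa}{T}}.
$$

Every bet size is at least $\frac1{16}\sqrt{\kappa/T}$, so Lemma 3 gives $\mathbb E[\mu_{\theta_n}-A]\le16/\sqrt{\kappa T}$. Altogether,

$$
\mathbb E\mu_{\theta_n}\le r+100\sqrt{\frac{\ln(1/p)+\kappa}{T}}. \tag{10}
$$

**Step 4: proof of (5).** Let $\ell=\ln(3/\delta)\le3\kappa$. Each of the following fails with probability at most $\delta/3$:

- $K\le6(\ln(1/p)+\ell)$, by (8) and Markov's inequality.
- $A\le r+33\sqrt{(K+\kappa)/T}+\sqrt{2\ell/T}$, by (9) and the Azuma–Hoeffding inequality for summands in $[-1,1]$.
- $\mu_{\theta_n}\le A+16\ell/\sqrt{\kappa T}$, by Lemma 3 and Markov's inequality.

Together with $n\le9T$, these give (5).

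**Step 5: proof of (4).** Suppose $\mathsf{KL}(Q\|P_0)<\infty$. For $q\in(0,1)$, let $r_q$ be the smallest $r$ with $Q(G_r)\ge q$. Then $\int_0^1r_q\,dq=\mu(Q)$. By (3), $\ln(1/P_0(G_{r_q}))\le(\mathsf{KL}(Q\|P_0)+\ln2)/q$. So (10) gives

$$
\mathbb E\mu_{\theta_n}\le r_q+300\sqrt{\frac{\mathsf{KL}(Q\|P_0)+2\kappa}{qn}}.
$$

Integrating over $q$ and using $\int_0^1q^{-1/2}\,dq=2$ proves (4). ∎

## 6 Conclusions, limitations, and future work

For any bounded loss, the PAC-Bayes rate is attained by a learner whose risk distribution never worsens with more data. In binary classification, the classes that can be learned in this way are exactly those of finite representation dimension.

Our learners are randomized, and Algorithm 2 averages over exponentially many subsamples. We do not know whether an efficient learner achieves Theorem 1. The bounds in Theorem 2 differ by the square root of a logarithm. For $\beta<1$, Proposition 1 pays $\ln n$ where the approximately monotone learner of Mhammedi (2021) pays $\ln\ln n$. Proposition 2 shows that the supermartingale property has an unbounded cost, but does not identify its order.

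## References

- A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. *COLT*, 2022.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.
- R. Freeman, D. Pennock, C. Podimata, J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
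- K. Jang, K.-S. Jun, I. Kuzborskij, F. Orabona. Tighter PAC-Bayes bounds through coin-betting. *COLT*, 2023.
- W. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016.
- W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- S. Lakshmivarahan, M. Thathachar. Absolutely expedient learning algorithms for stochastic automata. *IEEE Trans. Syst. Man Cybern.*, 1973.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- M. Loog, T. Viering, A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
- Z. Mhammedi. Risk monotonicity in statistical learning. *NeurIPS*, 2021.
- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.
- E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *GAFA*, 2013.
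- F. Orabona, D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- V. Pestov. A universally consistent learning rule with a universally monotone error. *JMLR*, 2022.
- T. Viering, A. Mey, M. Loog. Open problem: Monotonicity of learning. *COLT*, 2019.
- T. Viering, A. Mey, M. Loog. Making learners (more) monotone. *IDA*, 2020.

## Appendix A. Remaining proofs

### A.1 Proof of Proposition 1

Lemmas 1–3 use only the identity $\mathbb E_{t-1}f(\theta,X_t)=\mu_\theta$ and Fubini's theorem. The martingale claims therefore follow from Lemma 1 and $\mu(P_n)=\int_0^1(1-P_n(G_r))\,dr$.

The chosen $\gamma$ satisfies $\sum_\lambda\gamma(\lambda)/\lambda=24$ and $\ln(1/\gamma(\lambda))\le2\ln(1/\lambda)$ at each of its bet sizes. Set $a=\mathbb EA-\mu^\star\ge0$ and $q=\mu(Q)-\mu^\star$.

The price $m_t$ is the average loss under a predictable distribution with risk $\bar m_t$. Add and subtract $f(\theta^\star,X_t)$ in $c_t$. The Bernstein condition and Jensen's inequality then give

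$$
\mathbb E_{t-1}\int c_t^2\,dQ\le2B\big[(\bar m_t-\mu^\star)^\beta+q^\beta\big].
$$

Taking expectations in (6) and using concavity of $x\mapsto x^\beta$,

$$
a-q\le2\lambda B(a^\beta+q^\beta)+\frac{\mathsf{KL}(Q\|P_0)+2\ln(1/\lambda)}{\lambda n}. \tag{11}
$$

Let $H=\mathsf{KL}(Q\|P_0)+\ln(eB)+(1-\beta)\ln n$ and $\varepsilon=(BH/n)^{1/(2-\beta)}$, so that $\varepsilon\ge1/n$. We may assume $\varepsilon\le1$. Choose a bet size with

$$
\frac{\varepsilon^{1-\beta}}{32B}<\lambda\le\frac{\varepsilon^{1-\beta}}{16B}.
$$

Since $x^\beta\le\varepsilon^{\beta-1}(x+\varepsilon)$ for $x\ge0$, the first term on the right of (11) is at most $(a+q+2\varepsilon)/8$. The second is at most $7H/(\lambda n)\le224\varepsilon$. Rearranging gives $a\le\frac97q+257\varepsilon$. Finally, Lemma 3 gives $\mathbb E\mu(P_n)-\mu^\star\le a+24/n\le a+24\varepsilon$. ∎

### A.2 Proof of Proposition 2

Write $p_n=P_n(\{1\})$, and let $\mathbb E_\alpha$ refer to $D(\{1\})=(1+\alpha)/2$. Then $\mu(P_n)=(1+\alpha)/2-\alpha p_n$. The assumption says that, for every $|\alpha|<1$ and every history,

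$$
\alpha\big(\mathbb E_\alpha[p_{n+1}\mid X_1,\dots,X_n]-p_n\big)\ge0.
$$

Letting $\alpha\to0$ from both sides shows that $p_n$ is a bounded martingale under $\alpha=0$. Hence it is Cauchy in $L^2$ under that law.

Fix $c>0$ and let $\alpha=\pm c/\sqrt n$. The likelihood ratio of $n$ examples with respect to $\alpha=0$ has second moment $(1+\alpha^2)^n\le e^{c^2}$. By Cauchy–Schwarz, for $m\le n$,

$$
|\mathbb E_\alpha p_n-\mathbb E_\alpha p_m|\le e^{c^2/2}\sqrt{\mathbb E_0(p_n-p_m)^2}.
$$

For fixed $m$, we have $\mathbb E_\alpha p_m\to\mathbb E_0p_m=p_0$ as $n\to\infty$. Letting $m\to\infty$ afterwards shows that $\mathbb E_\alpha p_n\to p_0$ for both signs.

The two excess risks are therefore $(c/\sqrt n)(1-p_0+o(1))$ and $(c/\sqrt n)(p_0+o(1))$. The larger is at least $(c/2-o(1))/\sqrt n$, and $c$ is arbitrary. ∎

### A.3 Proof of Theorem 2

**Part (a).** We improve the accuracy of the prior by boosting, following Beimel et al. (2019). Let $d'=d+1$, and choose $P$ with $P(\mathcal B(h,\nu))\ge e^{-d'}$ for all $h\in\mathcal H$ and all $\nu$. To draw from $P_0$, pick $J\ge1$ with probability $2^{-J}$, draw $g_1,\dots,g_J$ independently from $P$, and take their majority vote with a fixed rule for ties.

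Fix $h\in\mathcal H$ and $J$, and let $\nu$ be the marginal of $D$ on $\mathcal U$. Let $e_i(u)$ count the classifiers among $g_1,\dots,g_i$ that disagree with $h$ at $u$. Define distributions $\nu_i(u)\propto3^{e_{i-1}(u)}\nu(u)$. Since $\nu_i$ depends only on $g_1,\dots,g_{i-1}$, with probability at least $e^{-d'J}$ we have $g_i\in\mathcal B(h,\nu_i)$ for all $i\le J$.

On this event, $\int3^{e_J}\,d\nu\le(3/2)^J$. The vote can disagree with $h$ only where $e_J\ge J/2$. By Markov's inequality, that set has $\nu$-measure at most $(\sqrt3/2)^J$.

Take $J=\lceil4\ln(e+n/d')\rceil$, so that $(\sqrt3/2)^J\le\sqrt{d'/n}$. Let $Q$ be $P_0$ conditioned on $\{g:\nu(g\ne h)\le\sqrt{d'/n}\}$. Then

$$
\mu(Q)\le\mu_h+\sqrt{d'/n},\qquad\mathsf{KL}(Q\|P_0)\le J(d'+\ln2),
$$

and (2) gives the claim.

**Part (b).** Given $h$, $\nu$ and $\alpha\in(0,1/2]$, define $D_+$ and $D_-$ as follows. Draw $u$ from $\nu$, and give it the label $h(u)$ with probability $(1\pm\alpha)/2$ and the opposite label otherwise.

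**Lemma 5.** *Let the learner be stochastically monotone from $k$ on. Let $n\ge\max\{k,1\}$, $\Lambda\ge4\ln2$ and $\alpha=\min\{1/2,\sqrt{\Lambda/(12n)}\}$. If $\mathbb P_{D_-}\{\theta_k\in\mathcal B(h,\nu)\}\le e^{-\Lambda}$ for some $h\in\mathcal H$ and some $\nu$, then $\mathcal E_n\ge\alpha/8$.*

*Proof.* Write $\mathcal B=\mathcal B(h,\nu)$. Under $D_-$, the risk of $g$ is $\frac{1+\alpha}2-\alpha\,\nu(g\ne h)$. So $\mathcal B$ is exactly the set of classifiers with risk at least $\frac{1+\alpha}2-\frac\alpha4$. Its complement is an increasing union of sets $G_r$, so monotonicity gives $\mathbb P_{D_-}\{\theta_n\in\mathcal B\}\le e^{-\Lambda}$.

We have $\mathsf{KL}(D_+\|D_-)=\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. Applying (3) to the joint laws of the sample and the output,

$$
\mathbb P_{D_+}\{\theta_n\in\mathcal B\}\le\frac{3n\alpha^2+\ln2}{\Lambda}\le\frac12.
$$

Under $D_+$, the excess risk of $g$ is $\alpha\,\nu(g\ne h)$. This is non-negative, and it exceeds $\alpha/4$ outside $\mathcal B$. ∎

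The law of $\theta_0$ does not depend on the data distribution. By the definition of $d$, the hypothesis of Lemma 5 holds with $k=0$ for every $\Lambda\in[4\ln2,d)$. Letting $\Lambda\uparrow d$ gives $\mathcal E_n\ge\min\{1/16,\sqrt{d/(768n)}\}$, which implies (b). ∎

### A.4 Proof of Theorem 3

**Part (a).** For a tuple $Z$ of $m\ge k$ points of $\mathcal U$, define a prior $\pi_Z$ as follows. Pick a length uniformly from $\{0,\dots,k\}$, and a uniform sequence of that many distinct positions in $Z$. Attach uniform labels and $k$ uniform bits, and apply $\rho$. Averaging $\pi_{Z'}$ over all subtuples $Z'$ of $Z$ of a fixed size $m'\ge k$ gives $\pi_Z$.

We give stage $j$ of Algorithm 2, with $\kappa=1$, an extra argument $Z$ of size $k+N_j$. Set $L_0(Z)=\pi_Z$. Define $L_j(Z;\cdot)$ as before, but replace $L_{j-1}$ by the average of $L_{j-1}(Z';\cdot)$ over all subtuples $Z'$ of size $k+N_{j-1}$.

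The points of $Z$ come from separate examples, so stage $j$ uses $k+2N_j$ examples in total. The learner runs the last stage that fits in its sample, and is arbitrary for $n<k$. The extra averaging preserves expectations, so Step 1 of Section 5.2 shows monotonicity from $k$ on.

For every fixed $Z$ and $r$, the induction of Step 2 gives a tame lower bound on $L_j(Z;\cdot)(G_r)$ with value $\pi_Z(G_r)$. Indeed, the extra step only averages tame functions, whose values average to $\pi_Z(G_r)$. So (10) holds conditionally on $Z$ with $p=\pi_Z(G_r)$, and $r$ may depend on $Z$.

We may assume $n\ge4k$, since the bound is trivial otherwise. Then $m=k+N_j\le n$, $m-k\ge n/12$ and $T_j\ge n/36$. Fix $h\in\mathcal H$, and let $\nu$ be the marginal of $D$. Let $g_Z$ be a classifier that $\rho$ reconstructs from $Z$ labeled by $h$, and that agrees with $h$ on $Z$. Then

$$
\pi_Z(\{g_Z\})\ge\frac1{(k+1)4^km^k}\ge(8m)^{-k}.
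$$

As in Littlestone and Warmuth (1986), a union bound over positions and bits gives

$$
\mathbb P\{\nu(g_Z\ne h)>\varepsilon\}\le(8m)^ke^{-\varepsilon(m-k)}.
$$

Hence $\mathbb E\mu_{g_Z}\le\mu_h+(k\ln(8m)+1)/(m-k)$. Apply (10) with $r=\mu_{g_Z}$ and average over $Z$. This bounds the excess risk by $C(x+\sqrt x)$, where $x=k\ln(en)/n$. Since the excess risk is at most one, the claim follows.

**Part (b).** We adapt the example of lines over finite fields from Feldman and Xiao (2015). Let $\mathcal U$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$. Let $\mathcal H$ consist of the indicators of graphs of polynomials of degree at most $k+1$. Two distinct graphs share at most $k+1$ points, so no set of $k+3$ points is shattered.

Fix $n\ge k$ and a large prime $q$. Draw two such polynomials $s,s'$ over $\mathbb F_q$, independently and uniformly. Let $h$ be the indicator of the graph of $s$, and let $\nu$ be the equal mixture of the uniform distributions on the two graphs. Draw $k$ examples from $D_-$ with $\alpha=1/2$, and let $g=\theta_k$.

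Condition on these examples, on $g$, and on the values of $s$ and $s'$ at the sampled first coordinates. At least two degrees of freedom remain in each polynomial. So, as $a$ ranges over the unsampled elements of $\mathbb F_q$, the pairs $(s(a),s'(a))$ are uniform on $\mathbb F_q^2$ and pairwise independent. We have

$$
\nu(g\ne h)=\frac1q\sum_{a\in\mathbb F_q}\frac{\mathbf 1\{g(a,s(a))=0\}+\mathbf 1\{g(a,s'(a))\ne h(a,s'(a))\}}{2}.
$$

Since $h(a,s'(a))=0$ unless $s(a)=s'(a)$, each unsampled term has conditional mean at least $(1-1/q)/2$. Thus $\nu(g\ne h)$ has conditional mean at least $(1-k/q)(1-1/q)/2$ and conditional variance at most $1/(4q)$. By Chebyshev's inequality, $\mathbb P\{g\in\mathcal B(h,\nu)\}\to0$ as $q\to\infty$.

For large $q$, some fixed pair $(s,s')$ therefore satisfies $\mathbb P_{D_-}\{\theta_k\in\mathcal B(h,\nu)\}\le e^{-3n}$. Lemma 5 with $\Lambda=3n$, for which $\alpha=1/2$, gives $\mathcal E_n\ge1/16$. ∎
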